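\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\m}{\mathbf{m}}
\newcommand{\opt}{\sigma_\ast^2}

\begin{document}

\title[A factor two for cycles with minimal variance]{An Asymptotically Sharp Factor Two for Cycles with Minimal Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cycles on $n$ symbols with prescribed multiplicities are considered, the goal being to minimize the variance of the distances between consecutive instances of each symbol. Optimizing every symbol separately gives a lower bound, which is known to be attained for $n=2$. The worst ratio of the true minimum to this bound is proved to lie between $2-2/n$ and $3-2/n$ for every $n$, and to tend to exactly $2$ as $n\to\infty$. The loss is explained by a second lower bound, which counts how often symbols overtake one another. The latter is the exact minimum whenever the largest multiplicity is at most $n/(n-1)$ times the smallest, and this constant is best possible. A randomized algorithm with expected variance at most twice the minimum, on every instance, is also obtained.
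\end{abstract}

\maketitle

\section{Introduction}

When symbols are written around a circle, each entry lies at some distance from the next entry carrying the same symbol. With $n$ distinct symbols these distances always average to $n$, and their variance measures how uneven the arrangement is. The \emph{Cyclic Sequencing Problem} of Ghezzi and Baldacci \cite{GB} asks for the least variance compatible with given multiplicities.

Ghezzi and Baldacci solve the binary case by a Euclidean algorithm. Their proof bounds the contribution of each symbol as if the other were not competing for positions, and then shows that both bounds are met at once. This \emph{symbol-wise bound} makes sense on any alphabet, but it is no longer always attained. The present work determines how much it can lose on large alphabets. The answer is a factor two.

The reason is that a slightly more abundant symbol must periodically overtake all the others. Each overtaking disturbs two distances, and the symbol-wise bound may account for only one of them. The harder part is to show that nothing asymptotically worse can happen, whatever the multiplicities.

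The same minimizers arise in the \emph{response time variability problem} of Corominas, Kubiak and Moreno \cite{CKM}, where each distance is compared with the mean distance of its own symbol. That work already contains the symbol-wise bound, a solution for two symbols and a proof of NP-hardness. Later work includes a branch and bound method \cite{GV} and Herrmann's aggregation of symbols with equal multiplicities \cite{Herrmann}, an idea which is used below. The two objectives differ by a scaling and by an instance-dependent additive constant. Exact solutions therefore transfer between them, while ratios do not. All ratios below refer to the variance of \cite{GB}.

Other authors control extreme distances, through the ratio of the longest to the shortest \cite{KST,FHV} or through the longest alone \cite{Pinwheel}. Those estimates allow errors that grow with the distances, whereas the difficult instances here have bounded variance. We know of no earlier constant-factor guarantee for the variance on arbitrary alphabets.

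Some tools are borrowed. Identity \eqref{eqn:nested} is a periodic form of the classical expression of squared displacements as weighted inversions \cite{DS}, and the arc diagrams are those of juggling patterns \cite{ER}. Superposing equally spaced points is the principle of billiard words \cite{AMST} and of stride scheduling \cite{WW}. The unit transfers of Lemma \ref{th:transfer} are the usual ones of majorization theory.

\subsection{Contributions of this paper}

Let $\rho_n$ be the supremum, over instances with $n$ symbols and multiplicities not all equal, of the minimal variance divided by the symbol-wise bound. The binary result reads $\rho_2=1$.
\begin{itemize}
\item We prove a lower bound based on pairs of symbols. It gives the minimal variance in closed form, with an explicit optimal cycle, when the multiplicities are within a factor $n/(n-1)$ of each other. It also yields $\rho_n\ge 2-2/n$.
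\item We show that a random merge has expected variance at most twice the minimum, and that $\rho_n\le 3-2/n$.
\item We prove that $\rho_n\to2$. No relation between the length of the cycle and $n$ is assumed. The exact value of $\rho_n$ for a fixed $n\ge3$ is not determined here.
\end{itemize}

Section \ref{sec:notation} fixes the notation. Section \ref{sec:overtaking} contains the lower bound and the exactly solvable instances. The merging algorithm is analyzed in Section \ref{sec:merge}, and the limit of $\rho_n$ is established in Section \ref{sec:optimality}. Section \ref{sec:apps} discusses applications.

\section{Notation and definitions}
\label{sec:notation}

Let $a_1,\ldots,a_n$ be symbols with positive multiplicities $\m=[m_1,\ldots,m_n]$, and let $N:=\sum_k m_k$. A cycle $C$ of length $N$ is \emph{admissible} if it contains each $a_k$ exactly $m_k$ times. We extend it periodically to $\mathbb{Z}$, and a \emph{segment} is a run of consecutive entries. If $\Delta_j$ is the distance from the $j$th entry to the next instance of its symbol, then
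$$
\sigma^2(C):=\frac1N\sum_{j=1}^N(\Delta_j-n)^2 .
$$
The minimum over admissible cycles is $\opt(\m)$. We call $\Delta_j-n$ the \emph{deviation} of the entry. The distances of each symbol sum to $N$ (the round trip lemma of \cite{GB}), so deviations have mean zero.

\begin{definition}
The \emph{weight} of $a_k$ is $p_k:=m_k/N$ and its \emph{drift} is $v_k:=N/m_k-n$. The weight of a set of symbols is the sum of their weights.
\end{definition}

The drift is the mean deviation of the symbol, and $\sum_kp_kv_k=0$. Suppose that only $n'$ symbols are retained, of total weight $\beta$. Their weighted mean drift $s$, and their drifts $v'_k$ in the smaller problem, are
\begin{equation}\label{eqn:sub}
s=n'/\beta-n,\qquad v'_k=\beta(v_k-s).
\end{equation}

With $\{x\}$ denoting the fractional part, let
$$
\psi(x):=\{x\}(1-\{x\}),\qquad \varphi(x):=x^2+\psi(x).
$$
These are the variance and the second moment of a random variable with mean $x$ and values in $\{\lfloor x\rfloor,\lceil x\rceil\}$. Both functions are even. The function $\psi$ is $1$-periodic and $1$-Lipschitz, with $\psi(x)\le\min\{|x|,1/4\}$. The function $\varphi$ interpolates the squares of the integers linearly. Hence it is convex, and $\varphi(x)\ge|x|$ with equality exactly on $[-1,1]$. We write $x^+:=\max\{x,0\}$.

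\begin{definition}
The \emph{continuous bound} and the \emph{symbol-wise bound} are
$$
\lambda_0(\m):=\sum_kp_kv_k^2,\qquad\lambda(\m):=\sum_kp_k\varphi(v_k).
$$
For $n\ge2$, let $\rho_n:=\sup\opt(\m)/\lambda(\m)$, over all nonconstant $\m$ with $n$ entries.
\end{definition}

Jensen's inequality gives $\lambda_0\le\lambda\le\opt$, and $\lambda$ vanishes only for constant $\m$. In terms of variance, $\lambda_0$ is the bound of \cite[Lemma 5]{GB}, and $\lambda$ is its integer refinement, used for $n=2$ in \cite[Lemma 6]{GB}. Any one symbol can attain its own term of $\lambda$, so the terms cannot be improved separately.

\section{Nested arcs and the overtaking lemma}
\label{sec:overtaking}

\begin{definition}
The \emph{overtaking bound} is
$$
\Gamma(\m):=\frac2N\sum_{j<k}|m_j-m_k|=\sum_{j,k}p_jp_k|v_j-v_k|.
$$
\end{definition}

The two expressions agree because $p_jp_k|v_j-v_k|=|p_j-p_k|$. From $|m_j-m_k|\le|m_j-N/n|+|m_k-N/n|$ one gets
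\begin{equation}\label{eqn:gini}
\Gamma\le\Big(2-\frac2n\Big)\sum_kp_k|v_k|\le\Big(2-\frac2n\Big)\lambda .
\end{equation}

\begin{lemma}[Overtaking lemma]\label{th:overtaking}
Every admissible cycle satisfies $\sigma^2(C)\ge\Gamma(\m)$.
\end{lemma}

\begin{proof}
Join each position $j\in\mathbb{Z}$ to $j+\Delta_j$ by an \emph{arc}. For an arc $e$ of length $|e|$, let $i(e)$ be the number of arcs strictly inside $e$, and $o(e)$ the number of arcs strictly containing $e$. Exactly $n-1$ arcs pass over the right end of $e$, one for each other symbol. Of these, $o(e)$ start before $e$ and $|e|-1-i(e)$ start inside $e$. Hence $|e|-n=i(e)-o(e)$. Summing over arcs and over nested pairs, up to translation by multiples of $N$, we obtain
\begin{equation}\label{eqn:nested}
N\sigma^2(C)=\sum_e(|e|-n)\big(i(e)-o(e)\big)=\sum_{e'\text{ inside }e}\big(|e|-|e'|\big).
\end{equation}
Each term on the right is at least $2$.

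Let $m_j\ge m_k$, with $j\ne k$. An arc of $a_k$ enclosing $r$ instances of $a_j$ encloses at least $r-1$ arcs of $a_j$. Summing over the $m_k$ arcs of $a_k$, these two symbols supply at least $m_j-m_k$ nested pairs.
\end{proof}

\begin{example}
For $\m=[6,5,4]$ one has $N\lambda=6$ and $N\Gamma=8$. The following cycle, with distances written above the entries, has $N\sigma^2=8$ and is therefore optimal:
$$
\overset{3}{a_1}\overset{3}{a_2}\overset{4}{a_3}\overset{2}{a_1}\overset{4}{a_2}\overset{2}{a_1}\overset{3}{a_3}\;\;
\overset{3}{a_1}\overset{3}{a_2}\overset{4}{a_3}\overset{2}{a_1}\overset{3}{a_2}\overset{3}{a_1}\overset{4}{a_3}\overset{2}{a_2}.
$$
In the first block $a_1$ overtakes the other symbols. In the second, $a_1$ and $a_2$ overtake $a_3$.
\end{example}

\begin{theorem}\label{th:exact}
Let $n\ge2$. If $\max_km_k\le\frac n{n-1}\min_km_k$, then
$$
\opt(\m)=\frac2N\sum_{j<k}|m_j-m_k|.
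$$
For no $n$ can the constant $n/(n-1)$ be increased.
\end{theorem}

\begin{proof}
Let $m_1\ge\cdots\ge m_n$ and $P:=a_1\cdots a_n$. For $1\le r<n$, write $P=AB$ with $A:=a_1\cdots a_r$. Let $Q_0:=BA$. Obtain $Q_{i+1}$ from $Q_i$ by simultaneously swapping every adjacent pair made of a symbol of $B$ followed by a symbol of $A$. For $h\le r$, the symbol $a_h$ moves left at steps $h,\ldots,h+n-r-1$. Thus $Q_{n-1}=P$, after $r(n-r)$ swaps in all.

The block $W_r:=AQ_0Q_1\cdots Q_{n-2}$ begins with $P$. It contains each symbol of $A$ exactly $n$ times and each symbol of $B$ exactly $n-1$ times. If it is followed by a word beginning with $P$, then each swap produces one deviation $+1$ and one deviation $-1$, and all its other deviations vanish.

Concatenate $m_r-m_{r+1}$ copies of $W_r$, for every $r$, and $m_n-(n-1)(m_1-m_n)$ copies of $P$. The last number is nonnegative by hypothesis. The resulting cycle is admissible, and
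$$
N\sigma^2=2\sum_rr(n-r)(m_r-m_{r+1})=2\sum_{j<k}(m_j-m_k).
$$
It is optimal by Lemma \ref{th:overtaking}.

Finally, let $\m=[u,\ldots,u,w]$ with $u/w>n/(n-1)$. Then $\Gamma=\sum_kp_k|v_k|$ and $v_n=(n-1)(u-w)/w>1$, so that $\opt\ge\lambda>\Gamma$.
\end{proof}

\begin{corollary}\label{th:lower}
For every $n\ge2$, one has $\rho_n\ge2-2/n$.
\end{corollary}

\begin{proof}
Take $\m=[q+1,q,\ldots,q,q-1]$ with $q\ge2n-1$. The nonzero drifts are $-n/(q+1)$ and $n/(q-1)$, so $N\lambda=2n$. Theorem \ref{th:exact} gives $N\opt=4(n-1)$.
\end{proof}

\begin{remark}
In this example $N\lambda_0\to0$ as $q\to\infty$. The continuous bound is thus not within any constant factor of the minimum.
\end{remark}

\section{The merging algorithm}
\label{sec:merge}

\begin{definition}
Let $C^1,\ldots,C^r$ be cycles on disjoint alphabets, of total length $N$. Place the entries of each $C^i$, in order and equally spaced, on a circle of length $N$. Rotate the $r$ point sets so that no two points coincide. The cycle read around the circle is a \emph{merge}. In a \emph{random merge}, the rotations are independent and uniform.
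\end{definition}

\begin{lemma}\label{th:merge}
Let the alphabet of $C^i$ have weight $\beta_i$ and mean drift $s_i$ in the merged problem. Consider an entry with deviation $d$ in $C^i$, and let $\xi:=s_i+d/\beta_i$. Its expected squared deviation in a random merge is
\begin{equation}\label{eqn:merge}
\xi^2+\sum_{h\ne i}\psi\big(\beta_h(\xi-s_h)\big).
\end{equation}
If $r=2$, its new deviation is $\lfloor\xi\rfloor$ or $\lceil\xi\rceil$, and \eqref{eqn:merge} equals $\varphi(\xi)$.
\end{lemma}

\begin{proof}
Let $C^h$ have $n_h$ symbols. By \eqref{eqn:sub}, the half-open interval from the entry to the next instance of its symbol has length $(n_i+d)/\beta_i=n+\xi$. It contains exactly $\beta_i(n+\xi)$ points of $C^i$. For $h\ne i$, the number of points of $C^h$ in it has mean $\beta_h(n+\xi)=n_h+\beta_h(\xi-s_h)$, and equals the floor or the ceiling of that mean. These numbers are independent. The new distance is the total count, and it has mean $n+\xi$.
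\end{proof}

\begin{corollary}\label{th:simple}
The random merge of the $n$ one-symbol cycles $a_k^{m_k}$ has expected variance at most $\lambda_0+\Gamma\le2\opt$. In particular,
\begin{equation}\label{eqn:sandwich}
\max\{\lambda,\Gamma\}\le\opt\le\lambda_0+\Gamma,
\end{equation}
and $\rho_n\le3-2/n$.
\end{corollary}

\begin{proof}
Average \eqref{eqn:merge} over the entries, with $\xi=v_k$ and $\psi(x)\le|x|$. Then use Lemma \ref{th:overtaking} and \eqref{eqn:gini}.
\end{proof}

To pass from $3$ to $2$, merges will be performed in stages. First we show that symbols of small total weight can be added last, at about twice their share of $\lambda$.

\begin{lemma}\label{th:insert}
Let $S$ be a set of symbols of weight $\gamma\le1/2$, and let $\lambda_S:=\sum_{k\in S}p_k\varphi(v_k)$. If $\m'$ is obtained by removing $S$, then
$$
\opt(\m)\le(1+3\gamma)\big(\opt(\m')+2\lambda_S\big).
$$
\end{lemma}

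\begin{proof}
Let $\beta:=1-\gamma$, $\tau:=\opt(\m')$ and $L:=\sum_{k\in S}p_k|v_k|$, and let $s$ be the mean drift outside $S$. Then $\beta|s|\le L\le\lambda_S$, and $L^2\le\gamma\lambda_S$ by Cauchy--Schwarz. Merge at random an optimal cycle for $\m'$ and the one-symbol cycles of $S$.

Over the entries outside $S$, the mean of $\xi^2$ is $s^2+\tau/\beta^2$. Since $|d|\le d^2$, the mean of $|\xi|$ is at most $(L+\tau)/\beta$. By \eqref{eqn:merge}, these entries contribute to the expected variance at most
$$
\beta s^2+\tau/\beta+\gamma(L+\tau)+\beta L\le(1+3\gamma)\tau+(1+2\gamma)\lambda_S .
$$

For $k\in S$ we have $\beta(v_k-s)=v_k-\sum_{j\in S}p_j(v_k-v_j)$. Since $\psi$ is $1$-Lipschitz, \eqref{eqn:merge} is at most $\varphi(v_k)+2\sum_{j\in S}p_j|v_k-v_j|$. Hence $S$ contributes at most $\lambda_S+4\gamma L\le(1+4\gamma)\lambda_S$. The two contributions add up to the stated bound.
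\end{proof}

Next we consider instances whose drifts lie on a lattice, that is,
\begin{equation}\label{eqn:lattice}
v_k=z(x_k-\bar x),\qquad x_k\in\mathbb{Z},\qquad\bar x:=\sum_kp_kx_k,\qquad0<z\le1 .
\end{equation}
The symbols with $x_k=x$ form \emph{group} $x$, and they share one multiplicity. A \emph{group cycle} repeats a fixed ordering of a group that number of times, so all its deviations are zero. The orderings are arbitrary in the next two lemmas, and empty groups are omitted.

\begin{lemma}\label{th:three}
Assume \eqref{eqn:lattice} with all $x_k\in\{-1,0,1\}$. Let groups $1$ and $-1$ have weights $a\le b$, in some order, with $t:=a+b\le1/2$. Then at most two successive merges of the group cycles yield an admissible cycle with
$$
\sigma^2\le2z\big(t+ab(1-z)\big)-z(b-a)^2 .
$$
\end{lemma}

\begin{proof}
The computation is unchanged if all signs are reversed, so let group $1$ have weight $a$. Merge groups $1$ and $0$ first. By \eqref{eqn:sub}, their drifts in this smaller problem are $z(1-t)$ and $-za$. Their deviations therefore lie in $\{0,1\}$ and $\{-1,0\}$, respectively. Each of the deviations $\pm1$ occurs $wN$ times, where $w:=za(1-t)$.

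Now merge the result at random with group $-1$. That group has drift $-u$, where $u:=z(1+a-b)\in(0,1]$, and it contributes $b\varphi(u)=bu$. Let $c:=b/(1-b)\le1$. Any other entry, with previous deviation $d$, has $\xi=d+c(u+d)$. For $d=0,-1,1$, respectively, $\varphi(\xi)$ equals
$$
cu,\qquad1+3c(1-u),\qquad1+3c(1+u)+2\big(c(1+u)-1\big)^+ .
$$
These cases make up fractions $1-b-2w$, $w$ and $w$ of all entries. The expected variance is thus
$$
\tau=2bu+\frac{2w}{1-b}\Big[1+b+b(1-u)+\big(b(2+u)-1\big)^+\Big].
$$
Here $1-u\le(1-z)+(b-a)$. Also $(b(2+u)-1)^+\le(3b-1)^+\le2b(b-a)$, because $a\le1/2-b$ gives $2b(b-a)-(3b-1)\ge(2b-1)^2$. Since $w/(1-b)=za\big(1-\frac a{1-b}\big)\le za$, it follows that
\begin{align*}
\frac\tau{2z}&\le b(1+a-b)+a\Big(1-\frac a{1-b}\Big)(1+b)+ab(1-z)+3ab(b-a)\\
&=t+ab(1-z)-(b-a)^2+3ab(b-a)-\frac{2a^2b}{1-b}.
\end{align*}
Finally, $3ab(b-a)\le\frac12(b-a)^2+\frac92a^2b^2$ and $\frac92b\le\frac2{1-b}$. So $\tau$ obeys the stated bound, and some outcome has variance at most $\tau$.
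\end{proof}

\begin{lemma}\label{th:lattice}
Assume \eqref{eqn:lattice} with $1/2\le z\le1$. Then at most three successive merges of the group cycles yield an admissible cycle with $\sigma^2\le2\sum_kp_kx_k^2$.
\end{lemma}

\begin{proof}
Let $\alpha_x$ be the weight of group $x$. Call the group \emph{inner} if $|x|\le1$, and \emph{outer} otherwise. Let $\theta:=\alpha_1+\alpha_{-1}$ and, summing over outer groups only, let
$$
\gamma:=\sum\alpha_x,\quad E_1:=\sum\alpha_x|x|,\quad E_2:=\sum\alpha_xx^2,\quad R:=\sum_{x,y}\alpha_x\alpha_y|x-y| .
$$
Put $\beta:=1-\gamma$. The target is $2\theta+2E_2$. We have
\begin{equation}\label{eqn:outer}
E_2\ge2E_1\ge4\gamma,\qquad R\le2\gamma E_1-2\gamma^2 .
\end{equation}
For the last inequality, note that outer pairs of equal sign satisfy $|x-y|\le|x|+|y|-4$ and have total weight at least $\gamma^2/2$.

\smallskip
\emph{Case 1: $\theta\beta\ge1/2-7\gamma/4$.}
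Merge all groups at once. By \eqref{eqn:merge}, the expected variance is at most
$$
\theta+E_2+\sum_{x\ne y}\alpha_x\psi\big(\alpha_yz(x-y)\big).
$$
For inner $y$ use $\psi\le1/4$, which gives at most $\beta/2+3\gamma/4=1/2+\gamma/4$ in all. For outer $y$ bound $\psi$ by $\alpha_y|x-y|$, which gives at most $\gamma\theta+\beta E_1+R$. By \eqref{eqn:outer},
$$
\beta E_1+R\le2E_1-\beta E_1-2\gamma^2\le E_2-2\gamma .
$$
The sum over $x\ne y$ is therefore at most $1/2-7\gamma/4+\gamma\theta+E_2\le\theta+E_2$, as required.

\smallskip
\emph{Case 2: $\theta\beta<1/2-7\gamma/4$.}
Now $\gamma<2/7$. Since $(1/2-3\gamma/4)\beta^2\ge1/2-7\gamma/4$, we also have
$$
t:=\theta/\beta\le1/2-3\gamma/4 .
$$
By \eqref{eqn:sub}, the inner groups alone satisfy \eqref{eqn:lattice} with $z\beta$ in place of $z$. Apply Lemma \ref{th:three} to them, and let $\tau$ be the variance obtained. Let $\nu$ be the weighted mean of $x$ over the inner groups, so that $|\nu|=b-a$ in the notation of that lemma. The function $y\mapsto y(t+ab(1-y))$ is nondecreasing on $[0,1]$, and $ab\le1/16$. Hence
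$$
\tau/\beta\le H-z\nu^2,\qquad\text{where }H:=2t+\gamma/8\le1 .
$$

Merge this inner cycle at random with the outer group cycles, and write $\eta:=\xi+z\bar x$. On outer group $x$ we have $\eta=zx$. On inner entries $\eta=z\nu+d/\beta$. Denoting averages over inner entries by $\langle\cdot\rangle$, we get
$$
\langle\eta\rangle=z\nu,\qquad\beta\langle\eta^2\rangle=\beta z^2\nu^2+\tau/\beta\le H .
$$

We bound the average of \eqref{eqn:merge} in three parts. Since $\xi$ has mean zero over all entries, the terms $\xi^2$ contribute at most $H+E_2-z^2\bar x^2$. The $\psi$-terms of outer entries contribute at most $\gamma/4+R$. For the $\psi$-terms of inner entries we use
$$
|\eta-zx|\le|x|-\eta\operatorname{sgn}x+\eta^2/3\qquad(|x|\ge2).
$$
This is clear if $\eta\operatorname{sgn}x\le z|x|$. Otherwise it follows from $(1+z)|x|\ge3$ and $2|\eta|\le3+\eta^2/3$. As $\beta|\nu|\le|\bar x|+E_1$, these terms contribute at most
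$$
\beta E_1+\gamma z\beta|\nu|+\gamma H/3\le E_1+\gamma z|\bar x|+\gamma/3\le E_1+z^2\bar x^2+\gamma^2/4+\gamma/3 .
$$

By \eqref{eqn:outer}, $E_1+R\le2E_1-(1-2\gamma)E_1-2\gamma^2\le E_2-2\gamma+2\gamma^2$. Also $H=2\theta+2t\gamma+\gamma/8$. Adding the three parts, the expected variance minus $2\theta+2E_2$ is at most
$$
\gamma\Big(2t+\frac18+\frac14+\frac13-2+\frac94\gamma\Big)\le\gamma\Big(\frac34\gamma-\frac7{24}\Big)\le0 .
$$
In both cases, some outcome is at least as good as the expectation.
\end{proof}

\section{Optimality of the factor two}
\label{sec:optimality}

It remains to reduce arbitrary instances to lattice ones. A \emph{class} is the set of all symbols having a given multiplicity. We first reduce the number of classes. We then let each class alternate, along the cycle, between two neighboring lattice values.

\begin{lemma}\label{th:transfer}
If $m_j\ge m_k+2$, then replacing $m_j,m_k$ by $m_j-1,m_k+1$ does not increase $\opt$.
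\end{lemma}

\begin{proof}
In an optimal cycle, read only the entries $a_j$ and $a_k$. Call two consecutive equal entries of this binary cycle a \emph{repetition}. The repetitions of $a_j$ outnumber those of $a_k$ by $m_j-m_k\ge2$. So two distinct repetitions of $a_j$ follow each other with no repetition in between. Cut each of them in the middle. The stretch between the cuts reads $a_j(a_ka_j)^i$ for some $i\ge0$. Interchanging the two symbols on it gives the required multiplicities.

Consider the arcs of these two symbols. The interchange amounts to exchanging the right ends of the two arcs over the first cut, and then those of the two arcs over the second cut. Each time, one arc joins the entries of the repetition, so it lies inside the other. The exchange thus replaces two lengths by two intermediate lengths with the same sum, which lowers the sum of squared deviations.
\end{proof}

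\begin{corollary}\label{th:classes}
For every $\m$ there is $\tilde\m$, with the same $n$, $N$ and $\lambda$, such that $\opt(\m)\le\opt(\tilde\m)$ and, for each integer $h$, at most three classes of $\tilde\m$ have drift in $[h,h+1)$.
\end{corollary}

\begin{proof}
The positive integers $m$ with $N/m-n\in[h,h+1)$ form an interval, on which $m\varphi(N/m-n)$ is affine in $m$. If two symbols have multiplicities strictly inside this interval, move one unit from the smaller to the larger, breaking ties arbitrarily. This preserves $\lambda$, and by Lemma \ref{th:transfer} it does not decrease $\opt$. The process stops because $\sum_km_k^2$ increases. At the end, at most one symbol lies strictly inside each interval.
\end{proof}

\begin{lemma}\label{th:sharing}
Fix positive integers $V$ and $D$. Suppose that all $|v_k|\le V$ and that there are at most $D$ classes, each with at least $\sqrt n$ symbols. Then
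$$
\opt\le2\lambda+O(n^{-1/2}),
$$
where the implied constant depends only on $V$ and $D$.
\end{lemma}

\begin{proof}
All implied constants depend only on $V$ and $D$. By \eqref{eqn:sandwich}, $\opt\le V^2+2V$, so we may assume that $n$ is large. We may also assume that $m_j\ne m_k$ for some $j,k$, since otherwise $\opt=0$. Then
$$
2V\ge|v_j-v_k|\ge\frac N{m_jm_k}\ge\frac{(n-V)^2}N,
$$
and so $n^2=O(N)$.

\smallskip
\emph{Step 1: rounding.}
Let $U:=V+2$ and $\kappa:=1-U/n$. For $u\in[0,1)$, let $x_k(u)$ equal $\lfloor v_k/\kappa\rfloor+1$ below a threshold and $\lfloor v_k/\kappa\rfloor$ from the threshold on. Then $|x_k(u)|\le U$. Put $r_k(u):=1/(n+\kappa x_k(u))$. Since $p_k=1/(n+v_k)$, the threshold can be chosen so that $\int_0^1r_k=p_k$. It depends only on the class of $a_k$.

From $r_k(n+\kappa x_k)=1$, the mean of $x_k$ under the probability density $r_k/p_k$ is $v_k/\kappa$. Therefore
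\begin{equation}\label{eqn:average}
\sum_k\int_0^1r_kx_k^2=\sum_kp_k\varphi(v_k/\kappa)=\lambda+O(1/n).
\end{equation}

The thresholds split $[0,1)$ into at most $D+1$ intervals, of lengths $w_i$. On the $i$th interval let $Z_i:=\sum_kr_k$, which lies between $n/(n+U)$ and $n/(n-U)$. Take an auxiliary instance with the rational weights $r_k/Z_i$. Its drifts are $Z_i(n+\kappa x_k)-n$ and have weighted mean zero. They thus satisfy \eqref{eqn:lattice} with $z=\kappa Z_i\in[1/2,1]$.

Each group of the auxiliary instance is a union of classes of the original one. Order the group by merging these classes, each written as a cycle with one instance of every symbol. Lemma \ref{th:lattice} then gives a cycle $C_i$ with
\begin{equation}\label{eqn:phase}
Z_i\,\sigma^2(C_i)\le2\sum_kr_kx_k^2 .
\end{equation}

\smallskip
\emph{Step 2: the original classes are evenly spread in $C_i$.}
Call a cycle $K$-\emph{balanced} if every class, of weight $\alpha$ in that cycle, has $\alpha\ell$ entries in every segment of length $\ell$, up to an error $K$. A cycle on one class is $0$-balanced, and repeating a cycle preserves balance.

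A merge of $r$ cycles that are $K$-balanced, each made of whole classes, is $(K+r+1)$-balanced. Indeed, a segment of length $\ell$ consists of the points in a real interval of some length $y$. The $h$th cycle has $\beta_hy$ points there, up to an error $1$. So $|\ell-y|\le r$, and the class has $\alpha y$ points there, up to an error $K+1$.

Only four levels of merges were used, so every $C_i$ is $4(D+1)$-balanced. Let class $c$ have $g_c$ symbols. They occur in $C_i$ in a fixed cyclic order. Hence the arc from an entry of class $c$ ends at the $g_c$th following entry of that class.

\smallskip
\emph{Step 3: concatenation.}
From the periodic extension of $C_i$, choose a segment of length $\lfloor w_iZ_iN\rfloor$. By averaging over its starting point, we may ensure that its squared deviations, measured in $C_i$, sum to at most $w_iZ_iN\sigma^2(C_i)$. By \eqref{eqn:average} and \eqref{eqn:phase}, the total over $i$ is at most $2N\lambda+O(N/n)$.

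Concatenate these segments cyclically, and replace each symbol by the label of its class. Let $m_c$ be the prescribed multiplicity of the symbols of class $c$. By balance and $\int r_k=p_k$, label $c$ occurs $g_cm_c+O(1)$ times. Insert or delete $O(1)$ labels so that it occurs exactly $g_cm_c$ times, for every $c$. Then assign the symbols of each class to its labels in cyclic order. The result is admissible for $\m$.

The cycle of labels consists of $O(1)$ pieces, each a segment of some $C_i$ or a single inserted label. By Step 2, an arc contained in one piece has the same length as in $C_i$. Every other arc crosses a boundary between pieces, and class $c$ has $O(g_c)$ such arcs.

The weight of class $c$ in each $C_i$ is $(g_c/n)(1+O(1/n))$. So any segment of the final cycle, of length $\ell\le2n$, has $\ell g_c/n+O(1)$ labels $c$. Since $g_c\ge\sqrt n$ and $n$ is large, every arc of class $c$ therefore has length $n+O(n/g_c)$. The arcs that cross boundaries contribute
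$$
O\Big(\sum_cg_c(n/g_c)^2\Big)=O(n^{3/2})=O(Nn^{-1/2})
$$
to the sum of squared deviations. Division by $N$ completes the proof.
\end{proof}

All the ingredients of the main result are now available.

\begin{theorem}\label{th:main}
For every $n\ge2$ one has $2-2/n\le\rho_n\le3-2/n$. Moreover,
$$
\lim_{n\to\infty}\rho_n=2 .
$$
\end{theorem}

\begin{proof}
By Corollaries \ref{th:lower} and \ref{th:simple}, only $\limsup\rho_n\le2$ remains to be proved. Fix $0<\delta\le1/4$ and an integer $V\ge4$. We distinguish three ranges of $\lambda=\lambda(\m)$.

\smallskip
\emph{Range $\lambda\ge4$.}
By \eqref{eqn:gini} and Cauchy--Schwarz, $\Gamma\le2\sqrt{\lambda_0}\le\lambda$. Thus \eqref{eqn:sandwich} gives $\opt\le2\lambda$.

\smallskip
\emph{Range $0<\lambda\le\delta$.}
Let $S$ consist of the symbols with $|v_k|>\sqrt\delta$, and let $\m'$ be obtained by removing them. Since $\sum_kp_k|v_k|\le\delta$, the weight of $S$ is at most $\sqrt\delta\le1/2$. By \eqref{eqn:sub},
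$$
\lambda_0(\m')\le\sum_{k\notin S}p_kv_k^2\le\sqrt\delta\,(\lambda-\lambda_S),\qquad
\Gamma(\m')\le2\sum_{k\notin S}p_k|v_k|\le2(\lambda-\lambda_S).
$$
Applying \eqref{eqn:sandwich} to $\m'$, and then Lemma \ref{th:insert}, gives
\begin{equation}\label{eqn:small}
\opt/\lambda\le(1+3\sqrt\delta)(2+\sqrt\delta).
\end{equation}

\smallskip
\emph{Range $\delta<\lambda<4$.}
By Corollary \ref{th:classes}, we may assume that at most $D:=6V+3$ classes have drift in $[-V,V]$. Let $S$ consist of the symbols with $|v_k|>V$, together with the classes having fewer than $\sqrt n$ symbols. For $n$ large in terms of $V$, its weight satisfies
$$
\gamma\le\frac4{V^2}+\frac{D\sqrt n}{n-V}\le\frac5{V^2}<\frac12 .
$$
Let $\m'$ be obtained by removing $S$, let $\beta:=1-\gamma$, and let $s$ be the mean drift outside $S$. Cauchy--Schwarz gives $\beta|s|\le\sqrt{\gamma\lambda}\le5/V$. By \eqref{eqn:sub}, the drifts of $\m'$ lie in $[-V-2,V+2]$. Convexity gives $\varphi(\beta x)\le\beta\varphi(x)$, and so
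\begin{align*}
\lambda(\m')&\le\sum_{k\notin S}p_k\big((v_k-s)^2+\psi(v_k-s)\big)\\
&\le\sum_{k\notin S}p_k\big(v_k^2+\psi(v_k)+|s|\big)\le\lambda-\lambda_S+\frac5V .
\end{align*}
The instance $\m'$ has between $1$ and $D$ classes, each with at least $\sqrt n$ symbols. In particular its alphabet grows with $n$. Lemma \ref{th:sharing} applied to $\m'$, followed by Lemma \ref{th:insert}, yields
\begin{equation}\label{eqn:middle}
\frac{\opt}\lambda\le\Big(1+\frac{15}{V^2}\Big)\Big(2+\frac{10/V+o(1)}\delta\Big).
\end{equation}
Here $o(1)\to0$ as $n\to\infty$ with $V$ fixed, uniformly in $\m$.

\smallskip
For large $n$, then, $\rho_n$ is at most the larger of the right-hand sides of \eqref{eqn:small} and \eqref{eqn:middle}. Let $n\to\infty$, then $V\to\infty$, and finally $\delta\to0$.
\end{proof}

\begin{remark}
Among the instances covered by Theorem \ref{th:exact}, the worst ratio is exactly $2-2/n$, by \eqref{eqn:gini} and the example in Corollary \ref{th:lower}. We do not know whether $\rho_n=2-2/n$ for every $n$.
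\end{remark}

\section{Applications}
\label{sec:apps}

In the manufacturing setting of \cite{GB}, symbols are product types and multiplicities are demands. Theorem \ref{th:exact} schedules optimally any number of types with sufficiently close demands. For instance, it covers ten types with arbitrary demands between $90$ and $100$, hence cycles of up to $1000$ units. For comparison, the general-purpose exact method of \cite{GV} is reported to reach $55$ units. The same cycles minimize response time variability, which equals $N(\sigma^2-\lambda_0)$.

For arbitrary demands, Lemma \ref{th:overtaking} supplies the valid inequality
$$
\sum_{i=1}^N\Delta_i^2\ge Nn^2+2\sum_{j<k}|m_j-m_k|
$$
for the mixed integer quadratic program of \cite{GB}. By \eqref{eqn:sandwich}, the combined bound $\max\{\lambda,\Gamma\}$ is at least half the minimal variance on every alphabet. When an exact solution is out of reach, the random merge of Corollary \ref{th:simple} only needs to merge $n$ sorted lists. This takes $O(N\log n)$ operations, and the expected variance is at most twice the minimum.

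\end{document}
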